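# Intermittent Strategic Cooperation of Many Selfish Agents on Graphs: When Is an Equilibrium Guaranteed?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the IC2PP game of Shedlezki and Agmon, two selfish agents cross a graph and can shorten node delays by meeting. We extend the game to any number of agents, with delays that are non-increasing in the size of the cooperating team. We then determine exactly which patterns of sources and targets guarantee a Pure Nash Equilibrium (PNE).

If all agents share a source, a PNE exists. If they share a target, even a strong equilibrium exists. For every other pattern, some instances have no PNE, and deciding existence is NP-hard. This includes the original two-agent model: a six-node instance refutes the claim that IC2PP always has a PNE. For two agents and integer data, we compute all equilibrium outcomes in pseudo-polynomial time. For three agents, deciding existence is strongly NP-hard.

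## 1 Introduction

Two couriers cross an estate whose gates open faster when pushed together. The first leaves her usual road to meet the second at a gate on his route. Her detour passes an earlier gate, where he could catch her, use her help, and turn off toward his own destination. If he does so, she regrets the detour. If she gives it up, he returns to his old route, and the detour becomes attractive again. Every meeting helps both couriers, yet their plans never settle.

Shedlezki and Agmon [1] model such encounters by the **Intermittent Strategic Cooperation-Based Two-Agent Path Planning (IC2PP)** problem. They state that a PNE always exists (their Theorem 3) and that the non-dominated equilibria can be listed in polynomial time (their Theorem 4). They leave the case of more agents open.

We show that the couriers' cycle occurs in their model, so the existence statement is false. The enumeration statement also fails unless P = NP. We replace both with a classification that covers any number of agents, under the team rule of Section 3.

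The classification depends on the *demand graph*, the bipartite graph that joins each agent's source to its target. **A demand graph guarantees a PNE on every network if and only if it is a star**, that is, the agents share a source or share a target. For every other demand graph, deciding existence is NP-hard with one agent per edge, and strongly NP-hard if there are at least three edges. For two agents and integer data we give a pseudo-polynomial algorithm.

The positive results allow arbitrary networks and arbitrary non-increasing delays. They are existence theorems, and we do not obtain polynomial algorithms from them. The negative results rest only on meetings of two agents.

## 2 Related Work

The closest work is [1], from which we take the two-agent model. We also use its principle that a best response joins the other agent as early as possible and leaves once. The danger of being intercepted and then abandoned is illustrated there too (Figures 3 and 5). We show that it can eliminate all equilibria.

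Static games with beneficial sharing include fair cost sharing [2] and synergistic traffic assignment [3]. They have pure equilibria by Rosenthal's potential argument [4], and timed network games also admit a potential [5]. In these models, load changes a price without changing when an agent reaches its next resource. Our common-source proof combines Rosenthal's potential with the classical tree structure of single-source concave-cost flows [6].

In routing games over time [7, 8], agents do change each other's travel times, but by obstruction. In hub-based platooning games [9], vehicles choose waiting times in order to share a benefit. Our agents choose routes as well, and the benefit is an earlier departure.

In coalition formation with a common ranking, a stable partition is obtained by repeatedly removing a best coalition [10, 11]. We borrow this idea for a common target. The additional difficulty is that coalitions must be realized by paths and waiting instructions, and cannot refuse to cooperate with outsiders.

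Our three-agent reduction adapts the encoding of satisfiability by paths with forbidden pairs [12].

## 3 Problem Definition

> Each of $k$ agents commits to a path and to waiting instructions, aiming to arrive as early as possible. Agents that pass a node as a team incur a delay determined by the team's size. Decide whether some joint strategy is stable against unilateral deviation.

Let $G=(V,E)$ be a finite undirected graph with edge times $\tau_{uv}>0$ and node delays
$$\tau_v^1\ge\tau_v^2\ge\dots\ge\tau_v^k\ge0 .$$
Agent $a_i$ leaves $s_i$ at time $0$ for a reachable target $g_i\ne s_i$.

A *strategy* is a path from $s_i$ to $g_i$, which may repeat nodes. Its interior positions are called *visits*. As in [1], the first and last positions incur no delay. Each visit carries a *mark*, a set of other agents to wait for. A visit is *unmarked* if this set is empty. A joint strategy is executed by two rules.

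1. **Waiting.** An agent visiting $v$ becomes *ready* at the first time $t$ at which every agent in its mark is visiting $v$ and has not become ready on that visit before $t$. An unmarked agent is ready on arrival.

2. **Cooperation.** When agents become ready at $v$ at time $t$, each receives the provisional departure time $t+\tau_v^1$. A set $S$ of ready agents at $v$ is *admissible* if $t+\tau_v^{|S|}$ is at most the provisional time of each member. Unions of admissible sets are admissible. The largest admissible set $S$ is *updated*: its members receive the provisional time $t+\tau_v^{|S|}$. An agent leaves when its provisional time is reached, after any update at that instant.

For $k=2$ this is the model of [1]. A nonempty mark is the waiting instruction $\dot v$ of that paper, and unmarked agents cooperate automatically when their arrivals differ by at most $\tau_v^1-\tau_v^2$. We make explicit that an agent waits forever for an arrival that never comes.

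An agent's *cost* is its finishing time, possibly infinite. A joint strategy is a *PNE* if no agent can lower its cost alone. It is a *strong equilibrium* if no nonempty coalition can lower the costs of all its members.

The *demand graph* has one vertex for each distinct source, a separate vertex for each distinct target, and an edge for each distinct pair $(s_i,g_i)$.

**Lemma 1 (Teams).** *The completed visits of an execution are partitioned into teams with the following properties.*

1. *A team of $j$ agents at $v$ has a start time $\sigma$ by which all its members are ready. They all leave at $\sigma+\tau_v^j$.*
2. *If $j$ agents become ready at $v$ at the same time $t$, they belong to one team and leave by $t+\tau_v^j$.*

*Proof.* Newly ready agents form an admissible set, and updates never raise a provisional time. Two agents at $v$ with equal provisional times are both inside or both outside the largest admissible set. Hence the last updated set containing a visit is also the last one for its other members. Take this set as the team, and the time of that update as its start. ∎

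A visit is *helped* if its team has at least two members. The *independent time* of a path charges $\tau_v^1$ at every visit. Let $L_i$ be the least independent time from $s_i$ to $g_i$. By Lemma 1, an unmarked path never takes longer than its independent time. Thus **in every PNE, agent $a_i$ has cost at most $L_i$.**

## 4 PNE Properties

We first show that two agents can fail to have an equilibrium. We then prove that a shared source or a shared target restores existence for every $k$.

### 4.1 Separate sources and targets

Take six nodes $s_1,s_2,b,c,g_1,g_2$. Set $\tau_b^1=\tau_c^1=5$, and let all other delays, including $\tau_b^2$ and $\tau_c^2$, be $0$. The edges are as follows.

| Edge | $s_1b$ | $bc$ | $cg_1$ | $s_1g_1$ | $s_2b$ | $s_2c$ | $bg_2$ | $cg_2$ |
|---|---|---|---|---|---|---|---|---|
| Time | 10 | 10 | 10 | 37 | 14 | 21 | 20 | 11 |

**Theorem 1.** *This IC2PP instance has no PNE.*

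*Proof.* The paths $(s_1,g_1)$ and $(s_2,c,g_2)$ guarantee cost at most $37$. Every edge takes at least $10$, so an equilibrium path has at most three edges. The table lists all paths whose edge times sum to at most $37$, with the costs of $(a_1,a_2)$ when there are no marks.

| | $s_2,c,g_2$ | $s_2,b,g_2$ | $s_2,b,c,g_2$ |
|---|---|---|---|
| $s_1,g_1$ | $(37,37)$ | $(37,39)$ | $(37,45)$ |
| $s_1,b,c,g_1$ | $(35,36)$ | $(39,34)$ | $(34,35)$ |

When both agents visit $b$, they arrive at times $10$ and $14$. When both visit $c$, they arrive at $25$ and $21$, or simultaneously. Cooperation is therefore automatic at every shared node, and marks that keep the costs finite change no entry.

Each entry admits a strictly profitable deviation to an unmarked path:

- At $(37,37)$, agent $a_1$ moves to the second row.
- At $(37,39)$ and $(37,45)$, agent $a_2$ moves to the first column.
- At $(35,36)$ and $(34,35)$, agent $a_2$ moves to the second column. It obtains $34$ whether or not $a_1$ waits at $b$.
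- At $(39,34)$, agent $a_1$ moves to the first row. ∎

Since all these improvements are strict, the tie-breaking convention of [1] does not affect the example.

The failing step in [1] is in the proof of its Lemma 6 (Appendix D), whose hypothesis the entry $(35,36)$ satisfies. That proof bounds an agent's cost from below by its independent departure time from an earlier node, plus the cooperative time from there onward. For $a_2$ and the node $b$, this would read $36\ge19+21$.

### 4.2 Common source

Suppose that all agents start at $s$. For a joint strategy without marks, let $x_{uv}$ count the traversals of $uv$ from $u$ to $v$, and let $n_v$ count the visits to $v$. Put $\tau_v^j=\tau_v^k$ for $j>k$, and consider Rosenthal's potential
$$\Phi=\sum_{(u,v)}\tau_{uv}x_{uv}+\sum_v\sum_{j=1}^{n_v}\tau_v^j .$$
This function ignores timing. The next lemma provides a minimizer in which the agents are nevertheless synchronized.

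**Lemma 2 (Common Prefixes).** *Some minimizer of $\Phi$ consists of simple paths such that all agents visiting a node reach it by the same prefix.*

*Proof.* Deleting a closed subpath strictly lowers $\Phi$. So minimizers exist, use simple paths, and are finite in number. Choose one that maximizes $\sum x_{uv}^2$.

Suppose that two agents visit $v$ after different prefixes $P$ and $P'$. We can give the first agent the prefix $P'$, or give the second agent the prefix $P$. These changes move $(x,n)$ by opposite vectors. Since $\Phi$ is concave in each count, the two new values average to at most the minimum. Both changes therefore give minimizers. The change in $x$ is nonzero, so one of them has a larger $\sum x_{uv}^2$, a contradiction. ∎

**Theorem 2.** *Every instance in which all agents share a source has a PNE without marks.*

*Proof.* Take the minimizer of Lemma 2. By induction along prefixes, all $n_v$ visitors of $v$ arrive together and spend exactly $\tau_v^{n_v}$ there. Hence $a_i$ has cost $\Phi-\Phi_{-i}$, where $\Phi_{-i}$ is the potential of the other agents' paths.

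Let $n_v^{-i}$ count the other agents that visit $v$. After any deviation by $a_i$, with any marks, each of its visits to $v$ lasts at least $\tau_v^{n_v^{-i}+1}$, by Lemma 1. Deleting closed subpaths only lowers the resulting bound on its cost. For a simple path the bound equals $\Phi'-\Phi_{-i}$, where $\Phi'$ is the potential with that path substituted. Since $\Phi'\ge\Phi$, the deviation is not profitable. ∎

### 4.3 Common target

Suppose now that all agents end at $g$. We first describe what a set of agents could achieve under central control.

**Definition 1 (Schedule).** A *$(w,T)$-schedule* for a set $R$ of agents gives each member a path, with at least one edge, from its source to $w$. The visits are partitioned into *blocks*. A block $B$ consists of visits to one node $v$ by distinct agents and has a start time $\sigma(B)$. Its members must arrive by $\sigma(B)$, and they leave at $\sigma(B)+\tau_v^{|B|}$. Every agent must finish by time $T$.

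Adding an agent to a block that it can reach in time never delays the other members. In particular, the added agent can go on to *escort* a member through that member's later blocks.

The following two lemmas translate between schedules and executions. They are proved in Appendix A.

**Lemma 3 (Realization).** *If $R$ has a $(g,T)$-schedule, then it has one that is realized by strategies whose marks name only members of $R$. That is, when $R$ runs alone, the members of each block become ready at its start time and form exactly that team.*

**Lemma 4 (Gathering).** *In an execution, let $X$ be a nonempty set of agents that are at $w$ at time $t$, either on a visit or just finishing. Let $Z\supseteq X$, and suppose that every team that leaves before time $t$ is contained in $Z$ or disjoint from $Z$. Then some $U$ with $X\subseteq U\subseteq Z$ has a $(w,t)$-schedule.*

**Theorem 3.** *Every instance in which all agents share a target has a strong equilibrium.*

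*Proof.* Let $N_1$ be the set of all agents. Given $N_q\ne\emptyset$, let $T_q$ be the least $T$ for which a nonempty subset of $N_q$ has a $(g,T)$-schedule. The minimum is attained: below any deadline there are finitely many choices of paths and blocks, and each feasible choice has earliest start times.

Let $R_q\subseteq N_q$ be an inclusion-maximal set with a $(g,T_q)$-schedule, and put $N_{q+1}=N_q\setminus R_q$. The agents of $R_q$ have *level* $q$. They play the strategies of Lemma 3.

Let a coalition $D$ deviate, and let $r$ be the lowest level in $D$, with $r=\infty$ if $D$ is empty.

**Claim.** No updated set contains both an agent of some level below $r$ and an agent of a different level.

Otherwise, consider an earliest such update, of a set $S$ at node $v$ and time $t$. Let $q<r$ be the lowest level in $S$. The agents of $R_q$ do not deviate, wait only for each other, and have shared no earlier update with outsiders. They have therefore followed their schedule so far. Consequently, $S\cap R_q$ is a union of blocks that have started by time $t$, each scheduled to leave no earlier than $t+\tau_v^{|S|}$.

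By the choice of $t$, Lemma 4 applies with $X=S\setminus R_q$ and $Z=N_{q+1}$. It gives a set $U$, with $X\subseteq U\subseteq N_{q+1}$, that can reach $v$ by time $t$ on its own.

Merge $U$ and the blocks of $S\cap R_q$ into one block starting at $t$. This block has at least $|S|$ members, so it delays nobody in $R_q$. Let $U$ then escort a member of $S\cap R_q$ to $g$. The result is a $(g,T_q)$-schedule for $R_q\cup U\subseteq N_q$. This contradicts maximality and proves the claim.

With $D=\emptyset$, the claim shows that every agent of level $q$ has cost at most $T_q$. For nonempty $D$, take a member of level $r$, and suppose that it finishes at time $t$ after the deviation. By the claim, Lemma 4 applies to this agent with $Z=N_r$. A nonempty subset of $N_r$ thus has a $(g,t)$-schedule. Hence $t\ge T_r$, and this member does not gain. ∎

## 5 Mapping the Set of PNE Outcomes

The *outcome* of a joint strategy is its vector of costs. Throughout this section, edge times and delays are integers.

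### 5.1 Two-agent computation

Fix a strategy of $a_j$ with visits $v_1,\dots,v_\ell$, and let $a_i$ be the other agent. We use three independent travel times:

- $t_p$ is the arrival time of $a_j$ at its $p$-th visit when no earlier visit is marked or helped.
- $\alpha_i(v)$ is the earliest time at which $a_i$ can begin a visit to $v$ without help.
- $h_i(v)$ is the least time that $a_i$ needs to finish without help after leaving $v$.

Call visit $p$ *open* if it is marked or if $\alpha_i(v_p)\le t_p+\tau^1_{v_p}-\tau^2_{v_p}$. For the first open visit $p$, define
$$\theta_p=\max\{t_p,\alpha_i(v_p)\}+\tau^2_{v_p},\qquad 
\theta_{r+1}=\theta_r+\tau_{v_rv_{r+1}}+\tau^2_{v_{r+1}}\quad(p\le r<\ell).$$

The next lemma is the best-response principle of [1, Theorem 1]. We prove it in a form that covers marks and repeated nodes.

**Lemma 5 (Best Response).** *The best-response cost of $a_i$ is the minimum of $L_i$ and the numbers $\theta_r+h_i(v_r)$ for $r\ge p$. If no visit is open, it is $L_i$.*

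*Proof.* Agent $a_i$ reaches the first joint team without help. By Lemma 1, that team must therefore occur at an open visit, unless an earlier visit was open. So $a_j$ is never helped before visit $p$, and is never helped at all if no visit is open.

If visit $p$ is helped, $a_j$ leaves it no earlier than $\theta_p$. Otherwise it either waits forever, or is unmarked and leaves at $t_p+\tau^1_{v_p}\ge\theta_p$. Consequently $a_j$ leaves each visit $r\ge p$ no earlier than $\theta_r$. If the last joint team is at visit $r$, then $a_i$ pays at least $\theta_r+h_i(v_r)$. If there is no joint team, it pays at least $L_i$.

Conversely, $a_i$ can guarantee $L_i$. To attain another finite bound, it takes a fastest independent path to $v_p$ and marks that visit exactly when $\alpha_i(v_p)<t_p$. No earlier visit of $a_j$ can end this wait, since that visit would be open. Both agents leave at $\theta_p$. Agent $a_i$ then follows $a_j$ to visit $r$, and their simultaneous arrivals satisfy all marks of $a_j$. From there it finishes within $h_i(v_r)$. ∎

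**Theorem 4.** *For two agents and integer data, all PNE outcomes can be listed, each with a witnessing PNE, in time polynomial in the input size and $L=\max\{L_1,L_2\}$.*

*Proof.* Consider each pair of integers $0\le F_i\le L_i$. By Lemma 5, a joint strategy with outcome $(F_1,F_2)$ is a PNE exactly when, for both $i$, every value $\theta_r$ along the other agent's path satisfies
$$\theta_r+h_i(v_r)\ge F_i. \tag{1}$$

Build a directed graph of execution states at times $0,\dots,L$. For each agent, a state records one of the following:

- its current edge and the time it entered that edge;
- its current node and mark, with its ready time and the time and size of its latest update, if any;
- its finishing time.

The state also records, for each agent, whether an open visit has occurred and the latest value of $\theta$. Transitions apply the two execution rules and make the agents' choices of next edge, mark, and whether to finish.

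Up to the first open visit, $t_p$ equals the actual arrival time. Openness and $\theta$ can therefore be updated from the state. Since $\theta_r$ is at most the actual departure time, values above $L$ can be discarded.

Delete the transitions that violate (1). The paths from the initial state to states with finishing times $(F_1,F_2)$ now describe exactly the PNEs with that outcome. A graph search finds one if it exists. ∎

**Complexity Analysis.** Shortest-path computations give all $\alpha_i$, $h_i$ and $L_i$. A state consists of a constant number of nodes, bits, and integers in $[0,L]$. There are at most $(L+1)^2$ searches, each in a graph of size $(|V|L)^{O(1)}$.

### 5.2 Hardness

We reduce from Subset Sum and 3-SAT, which are NP-complete [13]. Both reductions use the following conventions.

Every node has an integer *height*, and sources have height $0$. Every edge joins different heights. Its time is $M$ times the height difference, plus a nonnegative *offset*. An agent's *reduced time* at a node is the clock time minus $M$ times the node's height. All times and costs in the reductions are reduced.

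Sources and targets, together called *terminals*, have delay $M(\eta+1)$ for every team size, where $\eta$ is the largest height. At all other nodes, teams of two or more have delay $0$.

Each agent will have an independent path of reduced cost below $M$. A path that descends or visits a terminal costs more. Only ascending paths that avoid intermediate terminals therefore need to be considered.

**Theorem 5.** *Deciding whether an IC2PP instance has a PNE is NP-hard, even when its four terminals are distinct.*

*Proof.* Let $z_1,\dots,z_n$ and the target sum $Z$ be positive integers. Put $K=1+Z+\sum_l z_l$ and $M=10K$.

We enlarge the instance of Section 4.1. Let $u_0=s_2$. For $1\le l\le n$, add nodes $w_l$ and $u_l$ with zero delays and heights $2l-1$ and $2l$. Give $b$, $c$ and the targets heights $2n+1$, $2n+2$ and $2n+3$, respectively. Set $\tau_b^1=\tau_c^1=5K$. The edges are as follows.

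| Edges | Offset |
|---|---|
| $s_1b,\ bc,\ cg_1,\ bg_2,\ u_{l-1}u_l,\ w_lu_l$ | $0$ |
| $s_2c,\ cg_2$ | $K$ |
| $s_2b$ | $4K$ |
| $u_nc$ | $5K$ |
| $s_1c$ | $\sigma:=5K+Z$ |
| $s_1g_1$ | $7K$ |
| $u_{l-1}w_l$ | $z_l$ |

The unique best independent paths are $(s_1,g_1)$ and $(s_2,c,g_2)$, each of cost $7K$. Through the nodes $u_l$ and $w_l$, agent $a_2$ can reach $c$ at exactly the times $5K+\sum_{l\in I}z_l$, for $I\subseteq\{1,\dots,n\}$.

**A solution gives a PNE.** Let $a_1$ take $(s_1,c,g_1)$, and let $a_2$ use the solution to reach $c$ at time $\sigma$. Use no marks. The costs are $\sigma$ and $\sigma+K$, both below $7K$. A deviator can be helped only at $c$, and not before time $\sigma$, so it cannot gain.

**A PNE gives a solution.** Suppose that $a_1$ uses $(s_1,g_1)$. Then $a_2$ must use $(s_2,c,g_2)$ unmarked, and $a_1$ could obtain $5K$ through $b$ and $c$. Thus $a_1$ visits $c$. It arrives no earlier than $4K$, so without help there it would pay at least $9K$. The agents therefore form a team at $c$.

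If $a_1$ visits $b$, then $a_2$ pays at least $5K$ and could obtain $4K$ by $(s_2,b,g_2)$. Hence $a_1$ uses the edge $s_1c$ and arrives at time $\sigma$.

Let $x$ be the arrival time of $a_2$ at $c$. It equals $K$, $9K$, or $5K$ plus a subset sum. The team leaves no earlier than $\max\{x,\sigma\}$.

- If $x>\sigma$, then $a_2$ gains by taking $s_2c$ and waiting for $a_1$.
- If $x<\sigma$, then $a_1$ can go through $b$, reach $c$ at $5K$, and wait there if $x>5K$. Since $x\ge K$, the agents cooperate and leave at $\max\{x,5K\}<\sigma$.

So $x=\sigma$, and some subset sums to $Z$. ∎

The equilibrium built from a solution is an *Equilibrium Cooperation Joint Strategy* in the sense of [1]. The agents arrive simultaneously at their only cooperation node, gain there, and finish by shortest paths. By Theorem 4 of [1], the polynomial algorithm of that paper would return a nonempty set exactly on the yes-instances. That theorem therefore cannot hold unless P = NP.

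With a third agent, large numbers are no longer needed.

**Theorem 6.** *Deciding PNE existence for three agents is strongly NP-hard. This holds with six distinct terminals, and also under either or both of the identifications $s_2=s_3$ and $g_1=g_3$.*

The full proof is in Appendix B.

*Proof Sketch.* The path of $a_3$ selects a truth assignment. The detour of $a_1$ selects one literal from each clause. By first traveling with $a_3$, agent $a_2$ can intercept $a_1$ exactly when a selected literal is false. Such an interception restarts the cycle of Theorem 1.

### 5.3 Full classification

**Theorem 7.** *Fix a nonempty bipartite graph $H$ without isolated vertices, with its sides designated as sources and targets.*

1. *If $H$ is a star, every instance with demand graph $H$ has a PNE, for any number of agents.*
2. *Otherwise, some instance with demand graph $H$ and one agent per edge has no PNE. Deciding existence among these instances is NP-hard, and strongly NP-hard if $H$ has at least three edges.*

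*Proof.* Part 1 follows from Theorems 2 and 3.

If $H$ is not a star, it has two disjoint edges. If these are its only edges, apply Theorem 5.

Otherwise, assign a third edge to $a_3$. It shares a source with at most one of the disjoint edges and a target with at most one, and it cannot share both with the same edge. We can therefore name the disjoint edges $a_1,a_2$ so that the only possible coincidences are $s_2=s_3$ and $g_1=g_3$. Apply the construction of Theorem 6.

For each remaining edge of $H$, add an agent and join its terminals by a network edge of time $1$. Create new terminals as needed, with the same large delay. That edge is the new agent's unique best strategy against every choice of the others. No other agent can use it without visiting a terminal. The added agents thus make no visits in a PNE and do not affect existence.

In both cases, no-instances of the reduction give instances without a PNE. ∎

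## 6 Conclusions

Under the team rule of Section 3, a pattern of demands guarantees stable cooperation exactly when the agents share a source or a target. The number of agents does not affect this boundary. It does affect computation: with integer data, two agents admit a pseudo-polynomial algorithm, and three do not unless P = NP.

Two questions remain open here. Can the equilibria for a common source or target be found in polynomial time? How close to equilibrium can the agents always come under other demand patterns?

## References

[1] I. Shedlezki and N. Agmon. Intermittent strategic cooperation of two selfish agents on graphs. arXiv:2606.17216, 2026.

[2] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing* 38(4), 2008.

[3] T. Bläsius, A. Feilhauer, M. Jung, M. Laupichler, P. Sanders, and M. Zündorf. Synergistic traffic assignment. arXiv:2502.04343, 2025.

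[4] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.

[5] G. Avni, S. Guha, and O. Kupferman. Timed network games with clocks. arXiv:1808.04882, 2018.

[6] W. I. Zangwill. Minimum concave cost flows in certain networks. *Management Science* 14(7), 1968.

[7] M. Hoefer, V. S. Mirrokni, H. Röglin, and S.-H. Teng. Competitive routing over time. *Theoretical Computer Science* 412(39), 2011.

[8] A. Ismaili. Routing games over time with FIFO policy. arXiv:1709.09484, 2017.

[9] A. Johansson, E. Nekouei, K. H. Johansson, and J. Mårtensson. Strategic hub-based platoon coordination under uncertain travel times. arXiv:2104.00255, 2021.

[10] J. Farrell and S. Scotchmer. Partnerships. *Quarterly Journal of Economics* 103(2), 1988.

[11] B. Caskurlu and F. E. Kizilkaya. On hedonic games with common ranking property. arXiv:2205.11939, 2022.

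[12] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* SE-2(3), 1976.

[13] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

## A Proofs of Lemmas 3 and 4

### Proof of Lemma 3

Edge times are positive, so the number of visits in a $(g,T)$-schedule for $R$ is bounded. Choose a schedule with the most visits and, subject to this, the fewest blocks. Processing blocks chronologically, lower each start time to the arrival time of the block's last member.

Let each agent follow its scheduled path and mark each visit with the other members of its block. We show, by induction over event times, that ready times and provisional departure times agree with the schedule.

Assume agreement before time $t$. Arrivals at time $t$ are then as scheduled, and the members of every block starting at $t$ become ready. Only two discrepancies could occur at a node $v$.

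**An agent becomes ready too early.** Suppose that $x$ becomes ready at $t$ although its block $B$ starts later. All members of $B$ are then visiting $v$ and were not ready before $t$.

Some member $y$ arrives for its visit in $B$ only at $\sigma(B)>t$. Its current visit is therefore an earlier one, in a block $B'$ with
$$t\le\sigma(B')<\sigma(B).$$

Modify the schedule so that $x$ joins $B'$ and escorts $y$ until both return to $v$ for $B$. Agent $x$ arrives in time for $B'$. None of its own blocks starts in $[t,\sigma(B))$, so it is not already in the blocks it joins. We obtain a $(g,T)$-schedule with more visits, a contradiction.

**An update merges blocks.** The updated set $S$ contains every block at $v$ that starts at $t$. It is a union of blocks, because members of a started block have equal provisional times.

If $S$ comprises two or more blocks, replace them by one block starting at $t$. Its departure time $t+\tau_v^{|S|}$ is no later than that of any replaced block. For blocks that started earlier this follows from admissibility, and for blocks starting at $t$ it follows from monotonicity of the delays. We obtain a $(g,T)$-schedule with the same visits and fewer blocks, a contradiction.

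Thus every updated set is a single block starting at that time, and the induction continues. ∎

### Proof of Lemma 4

For teams $B$ and $B'$, write $B\to B'$ if they contain consecutive visits of some agent. Call a team *final* if it contains the visit immediately preceding the current arrival at $w$ of an agent in $X$.

Let $\mathcal P$ consist of all teams from which a possibly empty chain of arrows leads to a final team. Let $U$ consist of $X$ and all members of teams in $\mathcal P$.

Every team in $\mathcal P$ leaves before time $t$. Final teams meet $X$, and consecutive teams in a chain share an agent. Working backward along chains gives $U\subseteq Z$.

For each agent, the visits lying in $\mathcal P$ form an initial segment of its visits. Use the teams of $\mathcal P$ as blocks, with their actual start times. Agents of $X$ keep their paths up to their current arrival at $w$.

Every other agent of $U$ keeps its path up to its last team in $\mathcal P$. It then follows a chain to a final team, joining the teams on the way, and takes the edge from there to $w$. These teams come after its last team in $\mathcal P$, so it was not already a member of them.

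Enlarging blocks never makes a departure later. All start times therefore remain feasible, and everyone in $U$ reaches $w$ by time $t$. ∎

## B Proof of Theorem 6

### Construction

Take a 3-CNF formula with $n\ge1$ variables and $m\ge1$ clauses. Define
$$\Delta_j=2(m-j)+4,\qquad \beta_j=\sum_{j'<j}\Delta_{j'},\qquad \beta=\sum_{j=1}^m\Delta_j,$$
and put $N=n+m$ and $M=\beta+2n+3$. We use the conventions of Section 5.2, with the following nonterminal nodes.

| Nodes | Height | Delay $\tau^1$ |
|---|---|---|
| $X_l$: one node for each literal of variable $l$ | $l$ | $2$ |
| $Y_j$: one node for each literal in clause $j$ | $N+j$ | $\Delta_j$ |
| $c$ | $N+m+1$ | $\beta+1$ |

The target $g_3$ has height $n+1$, and $g_1,g_2$ have height $N+m+2$.

Join consecutive sets in each of the following sequences completely, by edges of offset $0$:
$$(s_3,X_1,\dots,X_n,g_3),\quad (s_1,Y_1,\dots,Y_m,c,g_1),\quad (s_2,X_1),\quad (s_2,c),\quad (Y_m,g_2).$$
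Add $s_1g_1$ with offset $\beta+2$, and $cg_2$ with offset $1$. Finally, join each node of $Y_j$ to the $X$-node of the opposite literal by a *conflict edge* of offset $\beta_j+\Delta_j-1$. All numbers are polynomially bounded.

The three agents can guarantee costs $\beta+2$, $\beta+2$ and $2n$, respectively. Only the following paths can meet these bounds.

- Agent $a_1$ goes directly, or takes a *clause path* through $Y_1,\dots,Y_m,c$.
- Agent $a_2$ takes its *home path* $(s_2,c,g_2)$, or an *intercepting path*. The latter passes through $X_1,\dots,X_l$, a conflict edge, and $Y_j,\dots,Y_m$, and then reaches $g_2$ directly or through $c$.
- Agent $a_3$ passes through $X_1,\dots,X_n$.

Identifying terminals, after the edge times are fixed, does not change this list. For $a_3$, reaching a $Y$-node or $c$ takes clock time at least $M(N+1)>M(n+1)+2n$. For $a_1$, finishing through $X_n$ takes clock time at least
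$$M(2N+3-n)=M(N+m+3)>M(N+m+2)+\beta+2 .$$

We record two bounds for the listed paths.

**(A)** On a clause path, $a_1$ leaves $Y_1$ no earlier than $\Delta_1-1\ge3$, even with help. If it is not helped at $c$, it pays at least $\beta+4$.

**(B)** Suppose that $a_2$ enters at $Y_j$ and is not helped at any $Y$-node. Then it leaves $Y_m$ no earlier than
$$\beta_j+\Delta_j-1+\sum_{j'\ge j}\Delta_{j'}=\beta+\Delta_j-1\ge\beta+3 .$$

### A satisfying assignment gives a PNE

Let $a_3$ visit the true literals. Let $a_1$ take a clause path through true literals, and let $a_2$ take its home path. Use no marks. Agents $a_1$ and $a_2$ leave $c$ together at time $\beta$, so the costs are $(\beta,\beta+1,2n)$.

Agent $a_3$ cannot obtain help on any listed path. Agent $a_1$ cannot reach $c$ before $\beta$, and its direct edge is worse. On its home path, $a_2$ cannot leave $c$ before $\beta$.

By (B), it remains to show that an intercepting path receives no help at a $Y$-node. Suppose that it enters at $Y_j$ and first receives such help in $Y_{j'}$. Agent $a_1$ is unhelped until then, so it leaves that layer by $\beta_{j'}+\Delta_{j'}$.

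If $j'>j$, then $a_2$ arrives no earlier than $\beta_{j'}+\Delta_j-1>\beta_{j'}+\Delta_{j'}$, which is too late.

If $j'=j$, the entry node carries a true literal. Agent $a_2$ therefore came from a false $X$-node, which $a_3$ does not visit. It spent at least $2$ there and arrives no earlier than $\beta_j+\Delta_j+1$. This is also too late.

### A PNE gives a satisfying assignment

First, $a_2$ takes its home path. Otherwise (B) forces it to be helped at a $Y$-node, so $a_1$ takes a clause path. By (A), $a_2$ must then also help $a_1$ at $c$. But $a_2$ could keep its strategy up to $Y_m$ and go directly to $g_2$, saving at least $1$.

Second, $a_1$ takes a clause path. Otherwise $a_2$ is unmarked, since its cost is finite. An unmarked clause path would then give $a_1$ cost $\beta<\beta+2$.

It follows that $a_3$ is alone on the $X$-nodes and $a_1$ is alone on the $Y$-nodes, so all those visits are unmarked. Agent $a_1$ reaches $c$ at time $\beta$, and $a_2$ pays at least $\beta+1$.

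Declare the literals visited by $a_3$ to be true. Suppose that $a_1$ visits a false literal in $Y_j$. Then $a_2$ can accompany $a_3$ to the opposite literal and leave it at reduced time $0$. The conflict edge brings it to $a_1$'s node at time $\beta_j+\Delta_j-1$, in time to cooperate. It then follows $a_1$ to $Y_m$ and goes directly to $g_2$, at cost
$$\beta_j+\Delta_j-1\le\beta-1 .$$
This deviation is profitable, a contradiction. Hence $a_1$ visits a true literal in every clause, and the formula is satisfiable. ∎
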